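# COMPOSITIONAL OPTIMIZATION USING ONE MARKOV TRAJECTORY: DEGREE, MIXING TIME, AND REVERSIBILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider minimizing $\sum_i\pi_i f(g_i(x))$, where $f$ is convex, $g_i(x)$ is a conditional expectation over the next step of a Markov chain at state $i$, and $\pi$ is the known invariant distribution. The chain has $n$ states and mixing time $\tau$, and it is observed along one trajectory. We ask how the outer function determines the trajectory length needed for error $\varepsilon$. For every convex polynomial of degree $p\ge2$, we prove that the minimax length has order $\tau/\varepsilon^2+n^{1-1/p}\tau^{1/p}/\varepsilon$ when $n\ge\varepsilon^{-2}$. For reversible chains, the exponent of $n$ drops to exactly $1-1/\lceil p/2\rceil$. If $f$ is not a polynomial, both exponents tend to one as $\varepsilon\to0$. We apply the results to Bellman residual minimization.

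## 1 INTRODUCTION

Consider a Markov chain with at most $n$ states, transition matrix $P$ and invariant distribution $\pi$, together with the composition problem

$$\min_{x\in X}\Big\{F(x)=\sum_i\pi_i f\big(g_i(x)\big)\Big\},\qquad g_i(x)=\sum_jP(i,j)\,g(x;i,j).\tag{1}$$

The outer function $f$ is convex, the inner samples $g(\cdot\,;i,j)$ are affine, and $X\subset\Re^d$ is convex and compact. The matrix $P$ is unknown. We observe one trajectory, which cannot be restarted.

Composition problems with Markov samples were studied by (Wang and Liu 2016), who obtained an $\mathcal O(T^{-1/6})$ error bound after $T$ queries. Their main example is Bellman residual minimization, where a trajectory serves as a conditional sampling oracle. The number of states is absorbed into their constants. Yet a trajectory supplies a second transition out of a state only when it happens to return there, and on a large state space this may be rare.

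We ask what this wait costs. *For a given outer function, how long must the trajectory be, in terms of the number of states and the mixing time?* We answer the question when $\pi$ is known, as it is for doubly stochastic systems and for samplers with a prescribed target. Up to constants, the answer depends on $f$ only through its degree. The mixing time enters the cost of the state space through its $p$-th root. Reversibility halves the degree that appears in the exponent of $n$.

Most work on composition problems assumes that the inner function can be resampled at will; see (Hu, Chen, and He 2020) and (Zhang and Lan 2020). Methods that track one inner value per state have bounds that grow linearly in $n$ (Wang and Yang 2023). For the squared Bellman residual, the lack of resampling is the double sampling problem of (Baird 1995). It can be avoided if the conditional means lie in a simple known class (Antos, Szepesvári, and Munos 2008), (Smith and Ruszczyński 2026), or if the dynamics vary smoothly with the state (Zhu and Ying 2019). We assume neither.

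The closest result is due to (Duan, Jin, and Li 2021), who proved an $\Omega(\min\{1,\sqrt n/T\})$ lower bound for the squared residual with independent transitions. We raise this rate to $\sqrt{n\tau}/T$ for trajectories, find its analogue for every degree, and attain it with an algorithm. We know of no earlier upper bound for problem (1) that is polynomially smaller than $n$.

Several ideas come from elsewhere. Counting $p$-fold coincidences gives the exponent $1-1/p$ for Rényi entropy of integer order under independent sampling, whereas noninteger orders need nearly linear samples (Acharya, Orlitsky, Suresh, and Tyagi 2017). Lower bounds by moment matching go back to (Lepski, Nemirovski, and Spokoiny 1999). Nearby and distant repetitions in a trajectory were separated by (Pananjady, Muthukumar, and Thangaraj 2024) to estimate missing mass. It is classical that the past and future of a stationary reversible chain are independent copies given the present; see (Ollivier 2018) for another use of reversibility in value evaluation.

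**Notation** We write $x'$ for the transpose, $\tilde x=(x,1)$, and $e_j$ for the $j$-th unit vector. The norm of a vector or tensor is the Euclidean norm of its entries, so $\|A\otimes B\|=\|A\|\|B\|$. The optimal value of (1) is $F^*$, and $\Pi_X$ is the projection onto $X$. The constants $c,C>0$ and those in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ never depend on $n,\tau,T,d$ or the chain. They may depend on $f$, and on the degree $p$, polynomial $\hat f$ and discount factor $\gamma$ introduced below.

## 2 TRAJECTORY ORACLE, ALGORITHM, AND ASSUMPTIONS

The oracle returns a trajectory $i_0,\ldots,i_T$ with an arbitrary initial distribution. The algorithm knows $f$, $g$, $X$, $\pi$, and the bounds $n$ and $\tau$.

**Assumption 1 (Boundedness and Convexity)**

(i) The set $X$ is a closed convex subset of the unit ball.

(ii) We have $g(x;i,j)=u(i,j)'\tilde x$, and $|g(x;i,j)|\le1$ for all $i,j$ and $\|x\|\le1$. In particular, $\|u(i,j)\|\le1$.

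(iii) The function $f:[-1,1]\to\Re$ is convex, continuously differentiable, and not affine.

**Assumption 2 (Mixing)** For a positive integer $\tau$, we have $\|P^\tau(i,\cdot)-P^\tau(j,\cdot)\|_{TV}\le1/2$ for all $i,j$.

The algorithm splits each inner mean into two parts, according to whether the chain returns soon. Fix $p\ge2$ and let $W=\lfloor T/(p(p+3))\rfloor$. A *window* is a piece of the trajectory whose times are relabeled $-W,\ldots,(p+1)W$. Within a window, call time $k$ *returning* if $i_k\in\{i_{k+1},\ldots,i_{k+W}\}$, and *escaping* otherwise. Let $u_k=u(i_k,i_{k+1})$.

For $1\le k\le W$, let $k=k_0<k_1<\cdots$ be the successive visits to the state $i_k$. For $l\in\{0,1,2\}$ and $m+l\le p$, define tensors $Y_k^{m,l}$ as follows, each being zero when its conditions fail:

- $Y_k^{m,0}=u_{k_0}\otimes\cdots\otimes u_{k_{m-1}}$ if $k_0,\ldots,k_{m-1}$ are all returning. The empty product is 1.
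- $Y_k^{m,1}=Y_k^{m,0}\otimes u_{k_m}$ if, in addition, $k_m$ is escaping.
- $Y_k^{m,2}=Y_k^{m,1}\otimes u(i_k,i_{k-1})$ if, in addition, $i_k\notin\{i_{k-W},\ldots,i_{k-1}\}$.

We write $S_i^{m,l}(j)=\sum_{k=1}^W\mathbf 1\{i_k=i\}\,Y_k^{m,l}$ for the sum computed in the $j$-th window.

---

**Algorithm 1** Gradient Descent with Return–Escape Splitting

**Input:** The trajectory, $x_1\in X$, a polynomial $\hat f(y)=\sum_{l=0}^p\beta_ly^l$, and $\nu\in\{1,2\}$. If $W=0$, return $x_1$.

1: Set $q=\lceil p/\nu\rceil$ and $\delta=W^{-1}\min\{1,(\tau/n)^{1/q}\}$. Cut out $q$ windows, skipping $W$ steps before each.

2: For $m+l\le p$ with $l\le\nu$, set
$$\hat M^{m,l}=\frac1W\sum_iS_i^{m,l}(1).\tag{2}$$

3: For $m+l\le p$ with $l>\nu$, write $l=l_1+\cdots+l_J$ with $J=\lceil l/\nu\rceil$ and $1\le l_j\le\nu$, and set
$$\hat M^{m,l}=\sum_{i:\,\pi_i\ge\delta}\frac{\pi_i}{(W\pi_i)^J}\;S_i^{m,l_1}(1)\otimes S_i^{0,l_2}(2)\otimes\cdots\otimes S_i^{0,l_J}(J).\tag{3}$$

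4: Define $\hat F(x)=\sum_{m+l\le p}\beta_{m+l}\binom{m+l}{l}\big\langle\hat M^{m,l},\tilde x^{\otimes(m+l)}\big\rangle$.

5: Let $G=\max|f'|$, let $B$ be the centered ball of radius $G$, and let $\alpha=2/(G\sqrt T)$. For $k=1,\ldots,T$, update
$$x_{k+1}=\Pi_X\big\{x_k-\alpha\,\Pi_B\nabla\hat F(x_k)\big\}.$$

**Output:** $\hat x=\frac1T\sum_{k=1}^Tx_k$.

---

The tensors need not be formed. To evaluate $\hat F(x)$, one replaces each vector $u$ by the scalar $u'\tilde x$. For fixed $p$, a gradient therefore costs $\mathcal O(Td)$ operations.

## 3 MAIN RESULTS

Our first result bounds the error of Algorithm 1. If $f$ is a polynomial, we take $\hat f=f$.

**Theorem 1 (Error Bound)** Let Assumptions 1-2 hold. Let $\nu=1$, or let $\nu=2$ and the chain be reversible. With $q=\lceil p/\nu\rceil$,
$$\mathbf E[F(\hat x)-F^*]\le2\max_{[-1,1]}|f'-\hat f'|+\mathcal O\left(\sqrt{\frac\tau T}+\frac{n^{1-1/q}\tau^{1/q}}T\right).$$

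For intuition, take $\pi$ uniform and $T<n$. About $T^q/n^{q-1}$ states are visited on $q$ well-separated occasions. These coincidences may come in batches of size $\tau$, in which case the first batch appears near $T=n^{1-1/q}\tau^{1/q}$. Keeping only every $\tau$-th transition would delay the first coincidence until $\tau n^{1-1/q}$.

Our second result applies to all algorithms, including randomized ones. For fixed $f,n,\tau$, let $R(T)$ be the minimax expected error over all instances satisfying Assumptions 1-2, in any dimension $d$. Let $R_{\rm rev}(T)\le R(T)$ be the same quantity for reversible chains.

**Theorem 2 (Lower Bounds)** Let $p\ge2$, and suppose that $f$ is not a polynomial of degree less than $p$.

(a) If $n\ge C\tau$, then $R(T)\ge c\min\{1,\;n^{1-1/p}\tau^{1/p}/T\}$.

(b) If $p\ge3$ and $n\ge C$, then $R_{\rm rev}(T)\ge c\min\{1,\;n^{1-1/\lceil p/2\rceil}/T\}$.

(c) If $f$ is a polynomial and $\tau\le T\le n\tau/C$, then $R_{\rm rev}(T)\ge c\sqrt{\tau/T}$.

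For any fixed $\gamma\in(0,1]$, these bounds hold for stationary trajectories and inner samples of the Bellman form
$$g(x;i,j)=\big(\phi(i)-\gamma\phi(j)\big)'x-r(i,j).\tag{4}$$
Parts (a) and (b) hold with $d=2$.

Let $T^*(\varepsilon)$ and $T^*_{\rm rev}(\varepsilon)$ be the smallest lengths for which the respective minimax errors are at most $\varepsilon$.

**Theorem 3 (Trajectory Complexity)**

(a) Let $f$ be a polynomial of degree $p\ge2$, and let $q=\lceil p/2\rceil$. For $\varepsilon\le c$ and $n\ge\varepsilon^{-2}$,
$$T^*(\varepsilon)=\Theta\left(\frac\tau{\varepsilon^2}+\frac{n^{1-1/p}\tau^{1/p}}\varepsilon\right),$$
$$c\left(\frac\tau{\varepsilon^2}+\frac{n^{1-1/q}}\varepsilon\right)\le T^*_{\rm rev}(\varepsilon)\le C\left(\frac\tau{\varepsilon^2}+\frac{n^{1-1/q}\tau^{1/q}}\varepsilon\right).$$

(b) Suppose that $f$ is not a polynomial, and fix $\tau$. For every $\varepsilon>0$ there is $a<1$ such that $T^*(\varepsilon)\le n^a$ for all large $n$. For every $a<1$ there is $\varepsilon>0$ such that $T^*_{\rm rev}(\varepsilon)\ge n^a$ for all large $n$.

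Among these classes, the complexity is bounded in $n$ at every accuracy only for quadratic $f$ and reversible chains. The general bound is sharp in $n$, $\tau$ and $\varepsilon$, with no logarithmic factors. The reversible bounds are sharp in $n$ and $\varepsilon$. For $p\ge3$ their second terms differ by $\tau^{1/q}$, and we do not close this gap.

## 4 PROOF OF THE COMPLEXITY BOUNDS

We first show that the estimators have the right means. We then bound their variances, using the fact that each summand of (3) depends on only a few visits, however often the state recurs. The lower bounds follow from chains whose likelihoods have low degree in their hidden parameters.

### 4.1 Preliminaries

The first lemma is a vector-valued variance inequality of the type developed by (Marton 1996) and (Samson 2000). We include a proof.

**Lemma 1 (Variance under Mixing)** Let $Z=(Z_s)$ be the concatenation of finitely many independent windows of a chain satisfying Assumption 2. Let $\Phi$ take values in a Euclidean space. Suppose that there are functions $A_s\ge0$ such that, for all sequences $z,\bar z$,
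$$\|\Phi(z)-\Phi(\bar z)\|\le\sum_{s:\,z_s\ne\bar z_s}\big(A_s(z)+A_s(\bar z)\big).\tag{5}$$
Then $\mathbf E\|\Phi(Z)-\mathbf E\Phi(Z)\|^2\le100\,\tau\sum_s\mathbf E[A_s(Z)^2]$.

*Proof.* Split the indices into consecutive blocks of length $\tau$, the last possibly shorter. Let $\mathscr F_b$ be generated by the first $b$ blocks, and let $D_b=\mathbf E[\Phi\mid\mathscr F_b]-\mathbf E[\Phi\mid\mathscr F_{b-1}]$.

For fixed $b$, construct a copy $\bar Z$ of $Z$ as follows. Keep the first $b-1$ blocks, and resample block $b$ conditionally independently. In the rest of the current window, couple the two chains maximally every $\tau$ steps, fill in the intermediate states from their conditional laws, and move the chains together once the coupling succeeds. Let all later windows coincide.

Then $D_b=\mathbf E[\Phi(Z)-\Phi(\bar Z)\mid\mathscr F_b]$. For $s$ in block $b+j$ with $j\ge0$, we have $\mathbf P(Z_s\ne\bar Z_s\mid\mathscr F_b)\le\kappa_{bs}^2$, where $\kappa_{bs}=2^{(1-j)/2}$. Set $\kappa_{bs}=0$ for earlier $s$. Note that $\sum_s\kappa_{bs}\le5\tau$ and $\sum_b\kappa_{bs}\le5$. By Eq. (5) and two uses of the Cauchy–Schwarz inequality,
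$$\|D_b\|^2\le\Big(\sum_s\kappa_{bs}\Big)\sum_s\kappa_{bs}\,\mathbf E\big[(A_s(Z)+A_s(\bar Z))^2\mid\mathscr F_b\big].$$
Hence $\mathbf E\|D_b\|^2\le20\tau\sum_s\kappa_{bs}\mathbf E[A_s(Z)^2]$. The $D_b$ are orthogonal, so summing over $b$ proves the claim. ∎

Define the returning and escaping parts of the inner mean by
$$v_i=\mathbf E[u_k\mathbf 1\{k\text{ returning}\}\mid i_k=i],\qquad w_i=\mathbf E[u_k\mathbf 1\{k\text{ escaping}\}\mid i_k=i].$$
Then $g_i(x)=(v_i+w_i)'\tilde x$. With $M^{m,l}=\sum_i\pi_i\,v_i^{\otimes m}\otimes w_i^{\otimes l}$, the binomial theorem gives
$$\sum_i\pi_i\hat f(g_i(x))=\sum_{m+l\le p}\beta_{m+l}\binom{m+l}l\big\langle M^{m,l},\tilde x^{\otimes(m+l)}\big\rangle.\tag{6}$$

**Lemma 2 (Unbiasedness)** In a stationary window, $\mathbf E[S_i^{m,l}]=W\pi_i\,v_i^{\otimes m}\otimes w_i^{\otimes l}$ for $l\le1$. If the chain is reversible, this also holds for $l=2$.

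*Proof.* Condition on $i_k=i$. By the strong Markov property, the successive excursions from $i$ are independent and identically distributed. For $l\le1$, each factor of $Y_k^{m,l}$, together with its indicator, is a function of a different excursion. Its mean is $v_i$ or $w_i$.

The extra factor in $Y_k^{m,2}$ is a function of the past, which is conditionally independent of the future. Under reversibility, $(i_k,i_{k-1},\ldots,i_{k-W})$ is a chain with transition matrix $P$, so this factor has mean $w_i$. Summing over $k$ completes the proof. ∎

**Lemma 3 (Estimation Error)** Under the conditions of Theorem 1, suppose that the windows are independent and stationary and that $W\ge\tau$. Then for $m+l\le p$,
$$\mathbf E\|\hat M^{m,l}-M^{m,l}\|\le\mathcal O\left(\sqrt{\frac\tau W}+\frac{n^{1-1/q}\tau^{1/q}}W\right).$$

*Proof.* Consider first the estimator (2), which is unbiased by Lemma 2. Change the state at a single time $s$ from $i$ to $j$. This can affect $Y_k^{m,l}$ only in the following cases:

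- $|k-s|\le1$;
- $k$ is one of the last $p$ visits to $i_{s-1}$ before time $s-1$;
- $i_k\in\{i,j\}$, and $k$ is one of the last $p$ visits to that state before $s$, or the first visit after $s$.

At most $3p+5$ terms change, and each has norm at most 1. Changing coordinates one at a time, we obtain Eq. (5) with constant $A_s=\mathcal O(1/W)$. Lemma 1 bounds the variance by $\mathcal O(\tau/W)$.

Now consider the estimator (3), for which $2\le J\le q$. By Lemma 2 and independence, its bias comes only from the omitted states, and has norm at most $n\delta$.

Fix a state $i$ and a sequence $z$. In each of the $J$ windows, mark the last $p+1$ visits to $i$ at times at most $W$ and the first $p$ visits after $W$, or as many of these as exist. Let $\mathcal D_i(z)$ consist of the marked times and their neighbors within the window. Then $|\mathcal D_i(z)|=\mathcal O(1)$, and each time belongs to at most three of these sets.

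Every visit to $i$ in $[1,W]$ except possibly the last is returning. Each factor in (3) requires an escaping visit, so its nonzero terms start at one of the last $p$ visits in $[1,W]$. The factor therefore has norm at most $p$, and is determined by the marked visits and their neighboring states.

Suppose that $z$ and $\bar z$ agree on $\mathcal D_i(z)\cup\mathcal D_i(\bar z)$. Then the marked visits of each sequence are visits of the other, so the marked visits coincide. It follows that the $i$-th summand of (3) is the same for both sequences.

Let $I_i(z)$ indicate that $i$ is visited during $[1,W]$ in all $J$ windows, and define
$$A_s(z)=2p^J\sum_{i:\,\pi_i\ge\delta}\frac{\pi_i}{(W\pi_i)^J}\,I_i(z)\,\mathbf 1\{s\in\mathcal D_i(z)\}.$$
To verify Eq. (5), suppose that the $i$-th summand differs between $z$ and $\bar z$. It is nonzero for one of them, say $z$, so $I_i(z)=1$. If the sequences differ on $\mathcal D_i(z)$, the change is covered by the $i$-th term of some $A_s(z)$. Otherwise $I_i(\bar z)=1$ and the sequences differ on $\mathcal D_i(\bar z)$, so the change is covered by the $i$-th term of some $A_s(\bar z)$.

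By independence, $\mathbf E[I_i]\le(W\pi_i)^J$. Since $W\delta\le1$, Lemma 1 bounds the variance by
$$\mathcal O\Big(\frac\tau{W^2}\sum_{i:\,\pi_i\ge\delta}(W\pi_i)^{2-J}\Big)\le\mathcal O\Big(\frac{n\tau}{W^2}(W\delta)^{2-q}\Big).$$
If $n\ge\tau$, then $W\delta=(\tau/n)^{1/q}$, and both the bias and the standard deviation are $\mathcal O(n^{1-1/q}\tau^{1/q}/W)$. If $n<\tau$, both are $\mathcal O(\tau/W)\le\mathcal O(\sqrt{\tau/W})$. ∎

### 4.2 The Error Bound

*Proof of Theorem 1.* The error is always at most $2G$, so the claim is trivial unless $W\ge\tau$. In that case $W=\Theta(T)$.

Given the earlier windows, the first state of each window has a law within $2^{-\lfloor W/\tau\rfloor}$ of $\pi$ in total variation. Replacing the windows by independent stationary ones thus changes the expected error by at most $2Gq\,2^{-\lfloor W/\tau\rfloor}=\mathcal O(\sqrt{\tau/T})$.

Let $\mathcal E=\sup_{x\in X}\|\nabla\hat F(x)-\nabla F(x)\|$. For a tensor $M$ of order $l$, the gradient of $\langle M,\tilde x^{\otimes l}\rangle$ has norm at most $l\,2^{l/2}\|M\|$ on $X$. By Eq. (6),
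$$\mathcal E\le\max|f'-\hat f'|+\mathcal O\Big(\sum_{m+l\le p}\|\hat M^{m,l}-M^{m,l}\|\Big).\tag{7}$$
Since $\nabla F(x_k)\in B$, the direction $\Pi_B\nabla\hat F(x_k)$ is within $\mathcal E$ of $\nabla F(x_k)$. For an optimal $x^*$, the convexity of $F$ and $\|x_k-x^*\|\le2$ give
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\alpha(F(x_k)-F^*)+4\alpha\mathcal E+\alpha^2G^2.$$
Summing over $k$ and using Jensen's inequality, we obtain $F(\hat x)-F^*\le2G/\sqrt T+2\mathcal E$. The result follows from Eq. (7) and Lemma 3. ∎

### 4.3 Lower Bounds

All chains in this subsection have the form
$$P=(1-1/h)\,Q+(1/h)\,\mathbf 1\pi',\qquad\pi'Q=\pi',\qquad2\le h\le\tau+1.\tag{8}$$
At each step the chain either follows $Q$ or is *reset* to $\pi$. Assumption 2 holds because $(1-1/h)^\tau\le1/2$. If $Q$ is reversible with respect to $\pi$, so is $P$. We start the chain from $\pi$.

Let $\chi_0=1$ and $\chi_1=\chi_2=-1/2$, and let $\chi=\chi_s$ with $s$ uniform on $\{0,1,2\}$. Then $\mathbf E\chi=0$, $\mathbf E\chi^2=1/2$, and $\mathbf E\chi^p>0$ for $p\ge2$.

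Let $\mu_0$ and $\mu_1$ put mass $2^{1-p}\binom pk$ on the point $k/p$, for even and odd $k\in\{0,\ldots,p\}$ respectively. Their difference is a multiple of a $p$-th finite difference. So these probability measures have equal moments of orders below $p$, and different $p$-th moments.

**Lemma 4 (Separation)** Suppose that $f$ is not a polynomial of degree less than $p$. There exist $y\in(-1,1)$ and $z_0\in(0,1/2)$ such that, with $\kappa=(1-|y|)/2$, the functions
$$\Gamma_a(z)=\mathbf E\,f(y-\gamma\kappa z\,\xi\chi/4),\qquad\xi\sim\mu_a\text{ independent of }\chi,\quad a=0,1,$$
satisfy $\Gamma_0'(z_0)\ne\Gamma_1'(z_0)$.

*Proof.* The $p$-th distributional derivative of $f$ is nonzero. Hence $\int f\omega^{(p)}\ne0$ for some smooth $\omega$ with compact support in $(-1,1)$. Let $D(y,\zeta)$ be the difference between the means of $f(y-\zeta\xi\chi)$ under $\mu_0$ and $\mu_1$. A change of variables and a Taylor expansion of $\omega$ give
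$$\int D(y,\zeta)\,\omega(y)\,dy=\frac{\zeta^p}{p!}\,\mathbf E[\chi^p]\,\big(\mathbf E_{\mu_0}\xi^p-\mathbf E_{\mu_1}\xi^p\big)\int f\omega^{(p)}+o(\zeta^p).$$
So for every small $\zeta>0$, some $y$ in the support of $\omega$ has $D(y,\zeta)\ne0$. Since $\kappa$ is bounded below on this support, we can arrange that $z=4\zeta/(\gamma\kappa)<1/2$. Then $\Gamma_0(z)\ne\Gamma_1(z)$, whereas $\Gamma_0(0)=\Gamma_1(0)$. The mean value theorem gives $z_0$. ∎

Exchanging the two measures if necessary, we assume that $\Gamma_0'(z_0)<\Gamma_1'(z_0)$.

*Proof of Theorem 2(a)-(b).* For part (a), let $q=p$ and let $h$ be the even member of $\{\tau,\tau+1\}$. For part (b), let $q=\lceil p/2\rceil$ and $h=2$. In both cases $q\ge2$. Set
$$N=\Big\lfloor\frac{n-1}{6h}\Big\rfloor,\qquad\eta=\min\Big\{1,\frac{hN^{1-1/q}}{16T}\Big\}.$$
By the hypothesis on $n$, we may assume that $N$ exceeds a large constant. It suffices to prove a lower bound of $c\eta$.

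*Step 1: the chains.* The active states are $(j,b,t,s)$, with $j\in\{1,2\}$, $1\le b\le N$, $1\le t\le h$ and $s\in\{0,1,2\}$. The distribution $\pi$ spreads mass $\eta$ uniformly over them. The remaining mass lies on one idle state, which $Q$ fixes and which is omitted if $\eta=1$.

We call $(j,b,t)$ a *site*. Each site with odd $t$ has a hidden parameter $\xi_{jbt}\in[0,1]$, and $\xi_{jbt}=0$ for even $t$. Define the symmetric stochastic matrices
$$K_{jbt}(s,\bar s)=\frac13\Big(1+\frac h{2(h-1)}\,\xi_{jbt}\,\chi_s\chi_{\bar s}\Big).$$

In part (a), each pair $(j,b)$ labels a one-way track. For $t<h$, the matrix $Q$ moves $(j,b,t,s)$ to $(j,b,t+1,\bar s)$ with probability $K_{jbt}(s,\bar s)$. From $t=h$, it moves to $(j,\bar b,1,\bar s)$ with $(\bar b,\bar s)$ uniform. This $Q$ is doubly stochastic.

In part (b), $Q$ moves between $(j,b,1,s)$ and $(j,\bar b,2,\bar s)$ with probability $K_{jb1}(s,\bar s)/N$ in either direction. This $Q$ is stochastic and symmetric, so $P$ is reversible.

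We compare two priors, under which the hidden parameters are independent. Under $H_0$, those with $j=1$ have law $\mu_0$ and those with $j=2$ have law $\mu_1$. Under $H_1$, the laws are exchanged.

*Step 2: the objectives.* In Eq. (4), take $r\equiv-y$. Take $\phi(j,b,t,s)=\kappa\chi_se_j$ for even $t$, and $\phi=0$ at all other states. Let $X=\{(z_0+z,z_0-z):|z|\le1/2\}$. Assumption 1 holds, and the data given to the algorithm do not depend on the hidden parameters.

The mean of $\phi$ under $\pi$ is zero, and $Q$ switches the parity of $t$. Hence $g_i(x)$ equals $y-\gamma\kappa x_j\xi_{jbt}\chi_s/4$ for odd $t$, equals $y+\kappa x_j\chi_s$ for even $t$, and equals $y$ at the idle state. On $X$ we can therefore write $F=(1-\eta)f(y)+\eta\Psi(z)/4$, where $\Psi$ is convex. Under $H_0$,
$$\mathbf E\Psi(z)=\Gamma_0(z_0+z)+\Gamma_1(z_0-z)+\Gamma_*(z_0+z)+\Gamma_*(z_0-z),$$
where $\Gamma_*(z)=\mathbf Ef(y+\kappa z\chi)$.

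This mean has a negative derivative at zero. So there are $z_1\in(0,1/2]$ and $\Delta>0$, depending only on $f,p,\gamma$, with $\mathbf E[\Psi(0)-\Psi(z_1)]=2\Delta$. The random part of $\Psi$ consists of two averages of $Nh/2$ independent bounded terms. For large $N$, Chebyshev's inequality gives $\Psi(0)-\Psi(z_1)\ge\Delta$ with probability at least $7/8$.

On this event, convexity shows that every output with $z\le0$ has error at least $\eta\Delta/4$. By symmetry, the same statement holds under $H_1$ for outputs with $z\ge0$.

*Step 3: the likelihoods.* Call a path *sparse* if it visits every site with odd $t$ at most $q-1$ times. Each transition probability is an affine function of at most one hidden parameter. In part (a), the parameter of a site occurs only in steps leaving that site. In part (b), it occurs only in steps entering or leaving it.

The probability of a sparse path is thus a polynomial whose degree in each parameter is at most $q-1$ in part (a), and at most $2q-2$ in part (b). Both degrees are less than $p$. By independence and moment matching, every sparse path has the same probability under $H_0$ and $H_1$.

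*Step 4: most paths are sparse.* Fix the parameters and a pair $(j,b)$. In part (a), an *arrival* is a time at which the chain starts in track $(j,b)$, is reset into it, or enters it by a $Q$-step from $t=h$. Each site of the track is visited at most once per arrival. In part (b), an arrival is any visit to the site $(j,b,1)$. In both cases, a path that is not sparse has at least $q$ arrivals for some pair.

We claim that, from any state, the expected number of arrivals in the next $T$ steps is at most $(2+2\eta T/h)/N$. We use the entrywise inequality
$$P^k\le(1-1/h)^kQ^k+\mathbf 1\pi'.$$
In part (a), resets contribute $\eta T/(2Nh)$. The $Q$-chain is at $t=h$ at most once in every $h$ steps, so the expected number of steps taken from $t=h$ is at most $\sum_{k\ge0}(1-1/h)^{kh}+\eta T/h\le2+\eta T/h$. Each produces an arrival by a $Q$-step with probability at most $1/N$. In part (b), a $Q$-step hits the given site with probability at most $1/N$, so the expectation is at most $\sum_{k\ge1}2^{-k}/N+\eta T/(4N)$. This proves the claim.

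An arrival at time zero has probability at most $1/N$. By the strong Markov property, $q$ arrivals have probability at most $\Lambda^q$, where
$$\Lambda=\frac{3+2\eta T/h}N\le\frac{N^{-1/q}}4\qquad\text{for }N\ge576.$$
The path therefore fails to be sparse with probability at most $2N\Lambda^q\le1/8$.

By Step 3, the laws of the trajectory under $H_0$ and $H_1$ are within $1/8$ in total variation. Under one of the priors, any algorithm outputs a point on the wrong side of zero with probability at least $7/16$. By Step 2, its expected error is at least $(7/16-1/8)\,\eta\Delta/4$. ∎

*Proof of Theorem 2(c).* We use Assouad's method (Tsybakov 2009). Let $h=\tau+1$, $d=\lceil\sqrt{1+T/h}\,\rceil$, $\theta=1/(8\sqrt d)$ and $N=4096d$. The states are $(j,b,s,t)$, with $1\le j\le d$, $1\le b\le N$ and $s,t\in\{-1,1\}$. Their number is $\mathcal O(T/\tau)$, which is at most $n$ for large $C$.

Let $\pi$ be uniform. Given hidden signs $\xi_{jb}$, the matrix $Q$ keeps $(j,b)$, replaces $s$ by $\xi_{jb}s$, and redraws $t$ uniformly. It is symmetric. Take $\phi=te_j/4$ and $r=ts\bar s/(4(1-1/h))$, where $\bar s$ is the $s$-coordinate of the next state. Let $X=[-d^{-1/2},d^{-1/2}]^d$. Assumption 1 holds, and $g_i(x)=t(x_j-\xi_{jb})/4$.

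With $\bar f(z)=(f(z/4)+f(-z/4))/2$ and $\theta_j=N^{-1}\sum_b\xi_{jb}$, we have
$$F(x)=\frac1d\sum_j\Psi_j(x_j),\qquad\Psi_j(z)=\frac{1+\theta_j}2\bar f(z-1)+\frac{1-\theta_j}2\bar f(z+1).$$
A convex polynomial that is not affine is strictly convex, so $a=\bar f'(1)>0$. Let $L=\max_{[-2,2]}\bar f''\ge a$. Then $\Psi_j'(0)=-a\theta_j$ and $0\le\Psi_j''\le L$.

Draw independent uniform signs $\sigma_j$, and then independent signs $\xi_{jb}$ with mean $\sigma_j\theta$. By Chebyshev's inequality, $\sigma_j\theta_j\ge\theta/2$ with probability at least $15/16$. If also $\sigma_j\hat x_j\le0$, then $\Psi_j(\hat x_j)\ge\Psi_j(0)$. Comparison with the feasible value $\sigma_ja\theta/(2L)$ then shows that $\Psi_j(\hat x_j)$ exceeds its constrained minimum by at least $a^2\theta^2/(8L)$.

The sequence of visited pairs $(j,b)$ is independent of the hidden signs, and the trajectory reveals at most the signs of these pairs. For each $j$, their expected number is at most $(1+T/h)/d\le d$. Each sign contributes at most $3\theta^2$ to the Kullback–Leibler divergence between the cases $\sigma_j=1$ and $\sigma_j=-1$. The total is at most $3/64$, so Pinsker's inequality gives $\mathbf P(\sigma_j\hat x_j\le0)\ge3/8$. Averaging over $j$, the expected error is at least $(5/16)\,a^2\theta^2/(8L)\ge c\sqrt{\tau/T}$. ∎

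*Proof of Theorem 3.* The upper bounds in part (a) follow from Theorem 1 with $\hat f=f$. Theorem 2(c), applied at $T=\lfloor c\tau/\varepsilon^2\rfloor$, gives the first term of each lower bound. Its hypothesis holds because $n\ge\varepsilon^{-2}$ and $\varepsilon$ is small. Theorem 2(a)-(b) give the second terms. In the cases excluded by their hypotheses, the second term is $\mathcal O(\tau/\varepsilon)$ and is absorbed by the first.

For part (b), choose a polynomial with $\max|f'-\hat f'|\le\varepsilon/4$ by the Weierstrass theorem, and apply Theorem 1. For the lower bound, apply Theorem 2(b) with $p\ge3$ so large that $1-1/\lceil p/2\rceil>a$. ∎

## 5 APPLICATION IN DYNAMIC PROGRAMMING: BELLMAN RESIDUALS WITHOUT RESTARTS

Let $P$ be the transition matrix of a fixed policy, and approximate its value function by $V_x(i)=\phi(i)'x$. With the inner samples (4), scaled to satisfy Assumption 1, and $f(y)=|y|^p$, problem (1) becomes
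$$\min_{x\in X}\sum_i\pi_i\Big|V_x(i)-\mathbf E\big[r(i_k,i_{k+1})+\gamma V_x(i_{k+1})\mid i_k=i\big]\Big|^p.$$
Our lower bounds use instances of this form, so Theorem 3 applies to this subclass. For fixed $\tau$, the exponent of $n$ in the trajectory complexity has the following limits as $\varepsilon\to0$.

| Residual | General chains | Reversible chains |
|---|---|---|
| $p=2$ | $1/2$ | $0$ |
| $p=4$ | $3/4$ | $1/2$ |
| even integer $p$ | $1-1/p$ | $1-2/p$ |
| any other real $p>1$ | $1$ | $1$ |

In particular, the squared residual has complexity $\Theta(\tau/\varepsilon^2+\sqrt{n\tau}/\varepsilon)$ in general and $\Theta(\tau/\varepsilon^2)$ under reversibility. With $\nu=2$, the algorithm evaluates the reward on reversed transitions. This requires nothing extra when the reward depends only on the current state.

The residual in (Wang and Liu 2016) weights all states equally, which agrees with (1) when $P$ is doubly stochastic. More generally, let the weights be a known probability vector with $\lambda_i\le K\pi_i$. Multiply the contribution of state $i$ in (2) and (3) by $\lambda_i/\pi_i$. The bias bound and the functions $A_s$ in Lemma 3 grow by at most a factor $K$, so Theorem 1 holds with its $\mathcal O(\cdot)$ term multiplied by $K$.

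## 6 SUMMARY

We have determined how long a Markov trajectory with known invariant distribution must be to replace a conditional sampling oracle. For an outer polynomial of degree $p$, the state space costs $n^{1-1/p}\tau^{1/p}/\varepsilon$ steps, in addition to the usual $\tau/\varepsilon^2$. Reversibility replaces $p$ by $\lceil p/2\rceil$ in the exponent of $n$, and only polynomials admit an exponent bounded below one at all accuracies. It remains open whether, for reversible chains and $p\ge3$, the cost of the state space must grow with the mixing time.

## REFERENCES

Acharya, J., A. Orlitsky, A. T. Suresh, and H. Tyagi. 2017. "Estimating Rényi Entropy of Discrete Distributions". *IEEE Transactions on Information Theory* 63:38–56.

Antos, A., C. Szepesvári, and R. Munos. 2008. "Learning Near-Optimal Policies with Bellman-Residual Minimization Based Fitted Policy Iteration and a Single Sample Path". *Machine Learning* 71:89–129.

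Baird, L. 1995. "Residual Algorithms: Reinforcement Learning with Function Approximation". In *Proceedings of the 12th International Conference on Machine Learning*, 30–37.

Duan, Y., C. Jin, and Z. Li. 2021. "Risk Bounds and Rademacher Complexity in Batch Reinforcement Learning". *arXiv:2103.13883*.

Hu, Y., X. Chen, and N. He. 2020. "Sample Complexity of Sample Average Approximation for Conditional Stochastic Optimization". *SIAM Journal on Optimization* 30:2103–2133.

Lepski, O., A. Nemirovski, and V. Spokoiny. 1999. "On Estimation of the $L_r$ Norm of a Regression Function". *Probability Theory and Related Fields* 113:221–253.

Marton, K. 1996. "A Measure Concentration Inequality for Contracting Markov Chains". *Geometric and Functional Analysis* 6:556–571.

Ollivier, Y. 2018. "Approximate Temporal Difference Learning Is a Gradient Descent for Reversible Policies". *arXiv:1805.00869*.

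Pananjady, A., V. Muthukumar, and A. Thangaraj. 2024. "Just Wing It: Near-Optimal Estimation of Missing Mass in a Markovian Sequence". *arXiv:2404.05819*.

Samson, P.-M. 2000. "Concentration of Measure Inequalities for Markov Chains and Φ-Mixing Processes". *Annals of Probability* 28:416–461.

Smith, N., and A. Ruszczyński. 2026. "Convergence Rate of a Functional Learning Method for Conditional Stochastic Optimization". *arXiv:2603.13048*.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. New York: Springer.

Wang, B., and T. Yang. 2023. "A Near-Optimal Single-Loop Stochastic Algorithm for Convex Finite-Sum Coupled Compositional Optimization". *arXiv:2312.02277*.

Wang, M., and J. Liu. 2016. "A Stochastic Compositional Gradient Method Using Markov Samples". In *Proceedings of the 2016 Winter Simulation Conference*.

Zhang, Z., and G. Lan. 2020. "Optimal Algorithms for Convex Nested Stochastic Composite Optimization". *arXiv:2011.10076*.

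Zhu, Y., and L. Ying. 2019. "Borrowing From the Future: An Attempt to Address Double Sampling". *arXiv:1912.00304*.
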